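\documentclass{scrartcl}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\NE}{\mathcal{NE}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Att}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathrm{Pr}\{#1\}}
\newcommand{\Ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\sign}{sign}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{From Equilibria to Sparse Graphical Games: Exact Realization up to the Counting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask which sets of joint actions are exactly the set of pure-strategy
Nash equilibria (PSNE) of a linear influence game with $n$ players and fixed in-degree $k$.
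Counting games shows that almost no set of more than $k\log_2 n+O(1)$ joint actions qualifies,
even if the payoffs are arbitrary. We prove that this bound is attained to first order.
For every odd $k\ge 3$ and every even $k\ge 12$, almost every set of at most
$k\log_2 n-O(\sqrt{\log n})$ joint actions is the PSNE set of such a game, with no spurious
equilibria and no added players. The game has weights in $\{0,\pm1,\pm2\}$ and strictly positive
equilibrium payoffs, and it can be found in polynomial time. The same statement is false for
$k=1,2,4$. It follows that, on a typical PSNE set in this range, sparsity gives a learner no
help: exact recovery requires observing every equilibrium.
\end{abstract}

\section{Introduction and Related Work}
\label{sec:introduction}
A game explains the behavior of a population by singling out some outcomes as stable and
rejecting all the others. Graphical games \cite{kearns01} do so with few parameters, since every
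player responds to only a few neighbors. Linear influence games, in which the response is a
weighted vote, were developed by Irfan and Ortiz \cite{irfan14} and were fitted to voting records
by Honorio and Ortiz \cite{honorio15}.

Different games can have the same equilibria, so what one learns from behavior is a set of joint
actions. Ghoshal and Honorio \cite{gh16,gh17} made exact recovery of this set their goal, relying
on sparsity of the game to keep the number of samples logarithmic. Little is known, however, about
the sets that are being recovered. Upper bounds on their number appear in
\cite{honorio15,honorio16}, but these do not say whether the equilibria of a sparse game must be
related to one another. Questions of this type have been studied for two-player games of low
rank by Barman et al.\ \cite{barman13}.

In this paper, we ask how many \emph{unrelated} joint actions can make up the entire PSNE set of
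a game with in-degree $k$. Such a game is described by about $kn\log_2 n$ bits, and a list of $N$
joint actions by $Nn$ bits, so the answer is at most about $k\log_2 n$. We show that linear
influence games reach this limit for every $k\notin\{1,2,4,6,8,10\}$ (Theorem \ref{thm:main}).
For example, $2.99\log_2 n$ random joint actions are, with probability tending to one, the only
equilibria of a game in which everyone takes a signed majority of three inputs. Near the limit,
almost every edge must spend almost all of its $\log_2 n$ bits on fitting the given joint actions.
The same edges must therefore also exclude the remaining $2^n-N$.

The closest earlier work concerns associative memory, because a linear influence game without ties
is a threshold network and its equilibria are the fixed points. Cover \cite{cover65} and Gardner
\cite{gardner88} found that a fully connected unit can fit $2n$ random patterns. Xu et al.\
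\cite{xu25} treat units that select a constant fraction of their inputs. These capacities ask only
that the patterns be \emph{among} the fixed points. Spurious fixed points can be exponentially
numerous \cite{bruck90}, and asymmetric weights were proposed as a remedy by Parisi \cite{parisi86}.
Marcus et al.\ \cite{marcus26} count the fixed points of sparse random networks, in which no
patterns are prescribed. We know of no earlier threshold for making random patterns the
\emph{only} fixed points of a network of bounded in-degree.

Finally, we point out three ideas that we borrow. A negative feedback cycle, of which matching
pennies is the shortest, is a standard obstruction to equilibrium \cite{aracena08,ddm11}. Our
typical tuples are the usual truncation of information density \cite{han93}, and with them the
inclusion half of the problem (Lemma \ref{lem:parents}) is routine. The comparison of counts in
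Lemma \ref{lem:all} is in the spirit of the planting argument of \cite{aco08}. The new part is a
way of finding, among the players that the data provide, disjoint negative cycles that reject
all unwanted joint actions at once.

Section \ref{sec:prelim} fixes notation and Section \ref{sec:problem} states the problem.
Section \ref{sec:results} gives the construction, its analysis, the converse bounds and the
consequence for learning. Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}
Throughout, $k$ is fixed, $n$ is sufficiently large, and implied constants may depend on $k$.
We write $\log$ for the logarithm to base $2$, $h$ for the binary entropy function, and
$[n]=\{1,\dots,n\}$.

\subsection{Graphical Games}
Each player $i\in[n]$ chooses an action $x_i\in\{\pm1\}$. In a graphical game of in-degree at most
$k$, the payoff $u_i(x)$ depends only on $x_i$ and on the actions of at most $k$ other players,
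called the parents of $i$. A joint action is a PSNE if no player gains by switching alone.
The set of PSNE of a game $\Gm$ is denoted by $\NE(\Gm)$.

\subsection{Linear Influence Games}
A linear influence game (LIG) has payoffs $u_i(x)=x_i(\sum_{j\ne i}w_{ij}x_j-b_i)$, so that
\[
\NE(\Gm)=\{x\in\{\pm1\}^n : u_i(x)\ge 0\text{ for all } i\}.
\]
It is \emph{$k$-sparse} if every player has at most $k$ nonzero weights $w_{ij}$. It is
\emph{strict} if all payoffs at all of its equilibria are positive, as is assumed in \cite{gh16}.

\section{Problem Formulation}
\label{sec:problem}
Let $\Xi=\{\xi^1,\dots,\xi^N\}$ be a uniformly random $N$-element subset of $\{\pm1\}^n$. We call
its elements \emph{targets}, and say that a game $\Gm$ on the same $n$ players \emph{realizes}
$\Xi$ if $\NE(\Gm)=\Xi$. We want to know for which $N$ there is a $k$-sparse LIG that realizes
$\Xi$, and whether one can be found efficiently. Equality is essential here, since the game with
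zero payoffs has every joint action as an equilibrium.

For the application to learning we use the observation model of \cite{honorio15,gh16}. Given the
true PSNE set $\NE^*$, samples are independent. Each is uniform on $\NE^*$ with probability $q$,
and uniform on its complement otherwise. The learner must output a game whose PSNE set is $\NE^*$.

When $N=O(\log n)$ we treat the targets as independent and uniform, which changes probabilities by
at most $N^22^{-n}$. The \emph{column} of player $i$ is $c_i=(\xi_i^1,\dots,\xi_i^N)$. The $n$
columns are then independent and uniform in $\{\pm1\}^N$. To represent biases we use a dummy
index $0$, with $x_0=1$ in every joint action and $c_0=(1,\dots,1)$.

\section{Method and Results}
\label{sec:results}
We choose a small set of players, the \emph{core}, whose actions will determine those of everyone
else. Some of the other players are arranged in negative cycles that read from the core. A cycle
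has no equilibrium at certain states of the core, and we select the cycles so that only the
targets escape all of them.

\paragraph{The response rule.}
Define $\omega\in\mathbb{Z}^k$ and $f:\{\pm1\}^k\to\{\pm1\}$ by
\[
\omega=\begin{cases}(1,\dots,1)&\text{for odd } k,\\ (1,2,\dots,2,1,1)&\text{for even } k,\end{cases}
\qquad f(z)=\sign(\omega^Tz).
\]
The number $\omega^Tz$ is always odd, and $f(-z)=-f(z)$. Every player $i$ will be given an equation
$x_i=f(s_1x_{j_1},\dots,s_kx_{j_k})$, with signs $s_l$ and distinct indices $j_l\ne i$, and the
corresponding payoff $x_i\sum_l\omega_ls_lx_{j_l}$. This defines a strict $k$-sparse LIG whose
equilibria are the solutions of the $n$ equations.

Call $(z_2,\dots,z_k)$ \emph{tied} if $\sum_{l\ge2}\omega_lz_l=0$. In that case $f(z)=z_1$.
Otherwise $f(z)$ does not depend on $z_1$. Let $\tau$ be the probability that a uniform vector is tied.

\paragraph{Parameters and typical tuples.}
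Put
\[
r=\lceil\sqrt{\log n}\,\rceil,\qquad p=2^{-kr},\qquad g=p^{-4},\qquad
A=\lfloor p^5n\rfloor,\qquad B=\lceil p^{18}n\rceil .
\]
Note that $1/p=n^{o(1)}$, and that $1/p$ exceeds every fixed power of $\log n$.

We apply $f$ entrywise to a tuple $z=(z_1,\dots,z_k)$ of columns. For $S\subseteq[k]$, let
$P_S(c\mid z)$ be the probability that $f$ outputs the column $c$ when the $z_l$ with $l\notin S$
are replaced by independent uniform columns. Call $z$ \emph{typical} if
\[
P_S(f(z)\mid z)\le 2^{-N}B^{|S|}\qquad\text{for all } S\subseteq[k].
\]
Thus, if the columns indexed by $S$ are fixed and the others are independent and uniform, then
\begin{equation}
\Prob{z\text{ is typical and } f(z)=c}\le 2^{-N}B^{|S|}\qquad\text{for every } c. \label{eq:typ}
\end{equation}
Typicality is preserved when all the $z_l$ are multiplied entrywise by one common column.

\paragraph{Rings.}
The construction has three \emph{phases} of $g$ \emph{rounds} each. A \emph{slot} is a pair $(t,l)$
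with $t\in[r]$ and $2\le l\le k$. Each round has $r$ \emph{layers} of $A$ players, called
\emph{auditors}, and one \emph{block} of $B$ players for each slot other than $(1,2)$.
All layers and blocks are disjoint and are fixed in advance. They use at most $3gr(A+kB)=o(n)$
players. Let $C_\phi$ be the union of the blocks of phase $\phi$. The core is
$C=C_1\cup C_2\cup C_3$, and $|C|\le p^{-5}B$. The \emph{roots} of phase $\phi$ are the elements of
\[
R_\phi=(\{0\}\cup C)\setminus C_\phi .
\]

An \emph{attempt} is a round together with a root $j$ of its phase. A \emph{wiring} for the attempt
assigns a sign $s_{t,l}$ and an index $j_{t,l}$ to every slot, where $j_{1,2}=j$ and every other
$j_{t,l}$ belongs to the block of its slot. A \emph{ring} is a wiring together with auditors
$a_1,\dots,a_r$, one from each layer. Its equations, which we call \emph{gates}, are
\begin{equation}
x_{a_t}=f\big(\sigma_tx_{a_{t-1}},\,s_{t,2}x_{j_{t,2}},\dots,s_{t,k}x_{j_{t,k}}\big),\qquad t\in[r],
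\label{eq:ring}
\end{equation}
where $a_0=a_r$, $\sigma_1=-1$ and $\sigma_2=\dots=\sigma_r=1$.

A \emph{core state} is a vector $y\in\{\pm1\}^C$, extended by $y_0=1$. A wiring \emph{vetoes} $y$ if
the slot inputs of all $r$ gates are tied at $y$. Then \eqref{eq:ring} implies $x_{a_r}=-x_{a_r}$
and has no solution. If some gate is not tied, it fixes the action of its auditor, and following
the ring from there shows that \eqref{eq:ring} has exactly one solution.

A ring \emph{fits} if \eqref{eq:ring} holds with columns in place of actions and the input tuple of
each gate is typical. Let $X$ be the number of fitting rings of an attempt. Let $M$ be $2^{-Nr}$
times the total number of its rings; this is the same for all attempts.

\paragraph{The algorithm.}
\begin{enumerate}
\item For each attempt with $X\ge M/2$, independently draw a uniform fitting ring.
\item Keep every drawn ring that shares no auditor with another drawn ring. Give its auditors the
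equations \eqref{eq:ring}.
\item For each remaining player $i$, including those in the core, find distinct
$j_1,\dots,j_k\in C\setminus\{i\}$ with $c_i=f(c_{j_1},\dots,c_{j_k})$. Give $i$ the equation
$x_i=f(x_{j_1},\dots,x_{j_k})$.
\end{enumerate}
To carry out step 1, form the $A\times A$ matrix $K_t$ whose $(a_{t-1},a_t)$ entry counts the ways
of filling the slots of gate $t$ so that the gate is satisfied and typical. Then
$X=\mathrm{tr}(K_1\cdots K_r)$, and partial products allow a uniform ring to be drawn one gate at a
time. Step 3 is an exhaustive search. The running time is $n^{k+O(1)}$.

\subsection{Assumptions}
The analysis needs one condition on the degree and one on the number of targets.
\begin{assumption}
\label{ass:k}
Either $k\ge3$ is odd, or $k\ge12$ is even.
\end{assumption}
Its main use is in Lemma \ref{lem:info}. It also ensures that $\omega_2=\omega_3$ and that some tied
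vector has $z_2\ne z_3$. Negating a tied vector leaves it tied, and flipping one entry does not.
Hence $2^{2-k}\le\tau\le1/2$.
\begin{assumption}
\label{ass:N}
$1\le N\le k\log n-20k^2\sqrt{\log n}$.
\end{assumption}
We use this only through the inequalities $2^N\le B^k$ and $N\le k\log n\le kr^2$.

\subsection{Theoretical Guarantees}
We first show that each player can be fitted. A second moment bound then shows that most attempts
yield a ring that is kept. Lastly, we show that the kept rings are spread widely enough to veto every
unwanted core state. Both assumptions are in force in all the lemmas.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most
$n^{-D}$ for every fixed $D$, uniformly in $N$. Besides Hoeffding's inequality, we use the following
standard form of the Chernoff bound. If $Y$ is a sum of independent $[0,1]$-valued variables, then
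\begin{equation}
\Prob{Y\ge v}\le2^{-v}\qquad\text{whenever } v\ge6\,\E Y. \label{eq:chernoff}
\end{equation}

\subsubsection{Fitting a Single Player}
Choosing one parent supplies about $\log n$ bits. The first lemma ensures that no proper subset of
the parents is asked to supply its full share of the information.
\begin{lemma}
\label{lem:info}
Let $Z$ be uniform in $\{\pm1\}^k$, and let $I_S$ be the mutual information between $f(Z)$ and
$Z_S$. Then $I_S<|S|/k$ whenever $\emptyset\ne S\ne[k]$.
\end{lemma}
\begin{proof}
We have $I_\emptyset=0$ and $I_{[k]}=1$. For $l\notin S$, independence gives
$I_{S\cup\{l\}}-I_S=I(Z_l;f(Z),Z_S)$, which cannot decrease when $S$ is enlarged. Inputs of equal
weight are interchangeable. So $I_S$ is a convex function of the number of inputs of a given weight
in $S$, when the rest of $S$ is held fixed.

Let $k$ be odd. The last increment of this convex function is $H(f(Z)\mid Z_2,\dots,Z_k)=\tau$.
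This is the largest of the $k$ probabilities of a binomial law with $k-1\ge2$ trials, so $\tau>1/k$.
The function is therefore not linear, and it lies strictly below its chord at every interior point.

Let $k$ be even. Write $J(u,v)=I_S-|S|/k$ when $S$ has $u$ inputs of weight two and $v$ of weight
one. Then $J$ is convex in each variable, so it is at most the bilinear interpolation of its four
corner values. Since $J(0,0)=J(k-3,3)=0$, it suffices to show that the other two are negative.
The probability that $k-3$ uniform signs sum to $\pm1$ is
\[
\kappa=2^{3-k}\binom{k-2}{(k-2)/2}\le\frac{2}{\sqrt{k-1}} .
\]
The light inputs can overturn the heavy ones only when the heavy signs sum to $\pm1$, and only by
being unanimous. Using $h(x)\ge4x(1-x)$, we get
\[
J(k-3,0)=\frac3k-\kappa\,h(1/8),\qquad
J(0,3)=\frac14\Big(1-h\Big(\frac{1+\kappa}{2}\Big)\Big)-\frac3k\le\frac{\kappa^2}{4}-\frac3k<0 .
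\]
For $k=12$ we have $\kappa=63/128$ and $h(1/8)>0.54$, so $k\kappa\,h(1/8)>3$. Passing from $k$ to
$k+2$ multiplies $k\kappa$ by $(k+2)(k-1)/k^2>1$. Hence $J(k-3,0)<0$ as well.
\end{proof}

\begin{lemma}
\label{lem:typical}
There is $\gamma=\gamma(k)>0$ such that a uniform tuple of $k$ columns is typical with probability
at least $1-n^{-\gamma}$.
\end{lemma}
\begin{proof}
The condition for $S=\emptyset$ holds because $f$ is balanced, and the one for $S=[k]$ holds because
$2^N\le B^k$. For any other $S$, the quantity $\log(2^NP_S(f(z)\mid z))$ is a sum of $N$ independent
variables in $[-k,1]$, each of mean $I_S$. Its mean is at most $kI_S\log n$, while the permitted value
is $|S|\log B=(|S|-o(1))\log n$. By Lemma \ref{lem:info} the gap is $\Omega(\log n)$. Since
$N\le k\log n$, Hoeffding's inequality and a union bound over $S$ give the claim.
\end{proof}

\begin{lemma}
\label{lem:parents}
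W.o.p., every player $i$ has distinct $j_1,\dots,j_k\in C\setminus\{i\}$ with
$c_i=f(c_{j_1},\dots,c_{j_k})$.
\end{lemma}
\begin{proof}
Condition on $c_i$ and choose a phase with $i\notin C_\phi$. Take $k$ blocks from one of its rounds.
Let $Y$ count the choices of one player per block whose columns are typical and have output $c_i$.
By the sign symmetry of typicality and Lemma \ref{lem:typical}, $\E Y\ge B^k2^{-N}/2$. Sorting pairs
of choices by the set $S$ of positions where they coincide, \eqref{eq:typ} gives
\[
\E Y^2\le\E Y\sum_{S\subseteq[k]}B^{k-|S|}\,2^{-N}B^{|S|}=2^kB^k2^{-N}\,\E Y .
\]
So $\Prob{Y>0}\ge(\E Y)^2/\E Y^2\ge2^{-k-1}$. The $g$ rounds are independent, and the probability
that some player fails in all of them is at most $n\exp(-2^{-k-1}g)$.
\end{proof}

\subsubsection{Overlaps Between Rings}
Fix a round, and regard the columns $c,c'$ of two roots as parameters. Define
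\[
\psi(c,c')=M^{-2}\sum_{\rho,\rho'}\Prob{\rho\text{ and }\rho'\text{ both fit}}.
\]
The sum is over rings $\rho$ with the first root and $\rho'$ with the second root that share at least
one auditor. The probability is over the columns of the layers and blocks of the round. This one
quantity controls both the variance of $X$ and the collisions in step 2.

\begin{lemma}
\label{lem:overlap}
Let $\zeta=2p^{10}$. Then $\psi(c,c')\le\zeta$ for all $c,c'$. Moreover, for every $c$ and uniform
$c'$, we have $\E_{c'}\psi(c,c')\le\zeta/B$.
\end{lemma}
\begin{proof}
For a pair $(\rho,\rho')$, let $T\subseteq[r]$ be the nonempty set of layers in which the auditors
coincide. Call a slot other than $(1,2)$ \emph{shared} if it holds the same player in both rings, and
let $e_t$ be the number of shared slots of gate $t$. There are at most $2^{kr}=1/p$ possibilities for
$T$ and the set of shared slots. Each accounts for at most a fraction $A^{-|T|}B^{-\sum_te_t}$ of all
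$2^{2Nr}M^2$ pairs of rings. We bound the contribution of one possibility to $\psi$.

The slot columns allow at most one solution of \eqref{eq:ring}, so $\rho$ fits with probability at most
$2^{-Nr}$. Condition on all columns of $\rho$. The gates outside $T$ form runs, each preceded by a
shared auditor. Starting from that auditor, the equations of $\rho'$ prescribe the columns of the
auditors in the run. The unshared auditors have these prescribed columns with probability
$2^{-N(r-|T|)}$, whatever the slot columns are.

For $t\in T$, let $F_t$ be the event that gate $t$ of $\rho'$, evaluated with the prescribed columns,
is typical and outputs the column of its auditor. The events $F_t$ are independent, because $F_t$
involves only the slots of gate $t$ and of the run just before it. Fixing the first input of the
gate and applying \eqref{eq:typ}, we get
\begin{equation}
\Prob{F_t}\le2^{-N}B^{1+e_t+\Ind{t=1}}. \label{eq:gate}
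\end{equation}
The contribution to $\psi$ is therefore at most
\begin{equation}
(B/A)^{|T|}\;B^{\Ind{1\in T}}\;B^{-\sum_{t\notin T}e_t}. \label{eq:crude}
\end{equation}
When we average over $c'$, the root of $\rho'$ acts as an unshared slot, and the indicators disappear
from \eqref{eq:gate} and \eqref{eq:crude}.

Suppose that $1\in T$, or that we average over $c'$. We claim that the last factor in
\eqref{eq:crude} may then be replaced by $p^{-2|T|}/B$. This is clear if some gate outside $T$ has a
shared slot. Otherwise all slot columns of gates outside $T$ are independent and uniform. Choose
$t\in T$ preceded by a run of length $\ell\ge0$ with $\ell+1\ge r/|T|$. In each of the $N$
coordinates independently, a gate of this run copies its first input with probability $\tau$, and
otherwise outputs an independent uniform sign. So the first input of gate $t$ has density, relative to
a uniform column, at most
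\[
(1+\tau^\ell)^N\le2^{2N/(\ell+1)}\le2^{2kr|T|}=p^{-2|T|}.
\]
Here we used $\tau^\ell\le2^{-\ell}\le1/(\ell+1)$ and $N\le kr^2$. At the cost of this factor we may
treat that input as uniform in \eqref{eq:typ}. This saves one factor $B$ in \eqref{eq:gate} and
proves the claim.

For fixed $c'$, each contribution is thus at most $(p^{-2}B/A)^{|T|}$: by the claim if $1\in T$, and
by \eqref{eq:crude} if $1\notin T$. After averaging over $c'$, the claim gives this bound divided by
$B$. Since $|T|\ge1$ and $B/A\le2p^{13}$, summing at most $1/p$ contributions completes the proof.
\end{proof}

A wiring that vetoes no target prescribes the columns of all $r$ auditors. Call it
\emph{admissible} if all gates are then typical, and \emph{defective} if not. For an attempt, let
$\alpha$ and $\beta$ be the fractions of all its wirings that are admissible and defective,
respectively. These depend only on the core columns. Given those columns, a ring fits with probability
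$2^{-Nr}$ if its wiring is admissible, and never otherwise. So $X$ has conditional mean $\alpha M$.
Because of the signs, any given core state is vetoed by exactly a fraction $\tau^r$ of the wirings.
Hence $\alpha\ge1-N\tau^r-\beta$, where $N\tau^r=o(1)$.

An attempt \emph{succeeds} if
\begin{equation}
\beta\le p^3,\qquad X\ge(\alpha-p^3)M,\qquad\text{and its ring is kept.} \label{eq:success}
\end{equation}
The first two conditions imply $X\ge M/2$, so that a ring is indeed drawn.

\begin{lemma}
\label{lem:success}
W.o.p., in every phase, every root has at most $6p^3g$ attempts that do not succeed.
\end{lemma}
\begin{proof}
Fix a phase $\phi$ and a root $j$. Given $c_j$, the variables $\psi(c_j,c_{j'})/\zeta$ with
$j'\in R_\phi\setminus\{0,j\}$ are independent. By Lemma \ref{lem:overlap} they lie in $[0,1]$, and
their sum has mean at most $|C|/B\le p^{-5}$. The index $j'=0$ adds at most one to this sum. So by
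\eqref{eq:chernoff}, w.o.p.
\[
\sum_{j'\in R_\phi\setminus\{j\}}\psi(c_j,c_{j'})\le7\zeta p^{-5}=14p^5 .
\]
Condition on root columns for which this holds. The rounds of the phase are now independent. We bound
the three ways in which the attempt of $j$ in one round can fail.

First we bound $\E\beta$. Fix a wiring. Multiplying all slot columns by a common uniform column does not
affect whether it is defective, so we may take all slot columns, including that of the root, to be
independent and uniform. Consider a gate $t$ and one of the $N$ coordinates. If some other gate is not
tied, then the first input of gate $t$ is an odd function of the slots of the other gates. It is
therefore uniform and independent of the slots of gate $t$. So the probability that a solution exists
and gives gate $t$ a specified input in this coordinate is at most
\[
2^{1-k}\Big(\frac{1-\tau^{r-1}}{2}+\tau^{r-1}\Big)=2^{-k}(1+\tau^{r-1}).
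\]
The coordinates are independent and $(1+\tau^{r-1})^N\le2$. Lemma \ref{lem:typical} now gives
$\E\beta\le2rn^{-\gamma}$, and hence $\Prob{\beta>p^3}\le2rn^{-\gamma}p^{-3}=o(p^3)$.

Second, given the blocks, rings with no common auditor fit independently. So
$\E(X-\alpha M)^2\le\psi(c_j,c_j)M^2\le\zeta M^2$, and $X<(\alpha-p^3)M$ has probability at most
$\zeta p^{-6}=2p^4$.

Third, a fitting ring is drawn with probability at most $2/M$. So the probability that a ring is drawn
for $j$ and shares an auditor with another drawn ring is at most
$4\sum_{j'\ne j}\psi(c_j,c_{j'})\le56p^5$.

Altogether the attempt fails with probability at most $p^3$. By \eqref{eq:chernoff}, more than
$6p^3g=6/p$ failures have probability at most $2^{-6/p}$. A union bound over roots and phases
finishes the proof.
\end{proof}

\subsubsection{Realizing the Pure Strategy Nash Equilibria (PSNE) Set}
Call the core columns \emph{separated} if, in every block, any two different targets agree on between
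$40\%$ and $60\%$ of the players. This holds w.o.p.\ by Hoeffding's inequality. The next lemma explains
the purpose of roots: they detect a core state that differs from a target in even one position.

\begin{lemma}
\label{lem:veto}
Suppose that the core columns are separated. For every core state $y$ and every round there are
$s\in\{\pm1\}$ and $\mu\in[N]$ with the following property. For each root $j$ with
$y_j\ne s\xi_j^\mu$, at least a fraction $p$ of the wirings veto $y$ and veto no target.
\end{lemma}
\begin{proof}
A uniform wiring vetoes $y$ with probability $\tau^r$, whichever players fill its slots. Condition on
this event. The gates remain independent, the players remain independent and uniform in their blocks,
and the signed slot inputs of each gate at $y$ form a uniform tied vector, independent of the players.

Put $v_i^\nu=y_i\xi_i^\nu$. Suppose that $v^\nu$ takes different values on the players in slots $(t,2)$
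and $(t,3)$. Take a tied vector with $z_2\ne z_3$, and the tied vector obtained by exchanging these two
entries. After entrywise multiplication by the values of $v^\nu$ on the slots, their weighted sums
differ by $4\omega_2$, so one of them is no longer tied. Hence gate $t$ is not tied at $\xi^\nu$ with
probability at least $2^{-k}$.

For $t\ge2$, let $\theta_t(\nu)$ be the probability that $v^\nu$ differs on slots $(t,2)$ and $(t,3)$.
For $\nu\ne\nu'$, separation shows that the entrywise product $v^\nu v^{\nu'}=\xi^\nu\xi^{\nu'}$
differs on these slots with probability at least $0.4$. So $\theta_t(\nu)+\theta_t(\nu')\ge0.4$. Let
$\mu$ minimize $\sum_{t\ge2}\theta_t(\mu)$. Every $\nu\ne\mu$ then has
$\sum_{t\ge2}\theta_t(\nu)\ge0.2(r-1)$. The probability that some target other than $\xi^\mu$ is
vetoed is at most
\[
N\exp\big(-0.2\cdot2^{-k}(r-1)\big)=o(1).
\]

Let $s$ be a majority value of $v^\mu$ on the block of slot $(1,3)$. Neither $\mu$ nor $s$ depends on
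the root. If $y_j\ne s\xi_j^\mu$, then $v^\mu$ differs on slots $(1,2)$ and $(1,3)$ with probability at
least $1/2$. So $\xi^\mu$ escapes the veto with probability at least $2^{-k-1}$. The required fraction
is at least $\tau^r(2^{-k-1}-o(1))$, which exceeds $p$ because $\tau^r\ge4^rp$.
\end{proof}

The wirings drawn by the algorithm are neither uniform nor independent, since they must fit the
auditors. The lower bound on $X$ in \eqref{eq:success} lets us compare them with independent ones.

\begin{lemma}
\label{lem:all}
W.o.p., every core state that is not the restriction of a target is vetoed by a kept ring.
\end{lemma}
\begin{proof}
Condition on separated core columns. For a core state $y$, put
\[
d_\phi(y)=\min_{s,\mu}\big|\{j\in R_\phi: y_j\ne s\xi_j^\mu\}\big|,\qquad d(y)=\max_\phi d_\phi(y).
\]
If $d(y)=0$, then $y$ equals a signed target on each $R_\phi$, and the index $0$ forces the sign to be
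positive. Any two root sets share a block, so the three targets are the same, and $y$ is its
restriction. It remains to treat states with $d(y)=d\ge1$, of which there are at most $(2Nn^d)^3$.

Fix such a state and a phase with $d_\phi(y)=d$. At least $g/(2N)$ rounds of this phase receive the
same pair $(s,\mu)$ from Lemma \ref{lem:veto}. Choose $d$ roots with $y_j\ne s\xi_j^\mu$, and let
$\Att$ be the set of attempts formed by these rounds and roots. Then $|\Att|\ge gd/(2N)$. On the event
of Lemma \ref{lem:success}, all but at most $6p^3gd\le12Np^3|\Att|$ of these attempts succeed.

Fix $\Att'\subseteq\Att$ with $|\Att\setminus\Att'|\le12Np^3|\Att|$. We bound the probability that
every attempt in $\Att'$ succeeds with a ring that does not veto $y$. We may assume that each has
$\beta\le p^3$, as otherwise the probability is zero. By Lemma \ref{lem:veto}, at most a fraction
$\alpha-p+p^3$ of its wirings are then admissible and fail to veto $y$.

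Specify one ring with such a wiring for each attempt in $\Att'$. Since the rings must be kept, we need
only consider choices in which no two share an auditor. The auditor columns are independent of the
core, so all the specified rings fit with probability exactly $2^{-Nr|\Att'|}$. Given any columns for
which the second condition of \eqref{eq:success} holds throughout $\Att'$, the draws are independent,
and each specified ring is drawn with probability at most $1/((\alpha-p^3)M)$. An attempt has
$2^{Nr}M$ rings in all. Summing over the choices, the probability in question is at most
\[
\prod_{\Att'}\frac{\alpha-p+p^3}{\alpha-p^3}\le(1-p+2p^3)^{|\Att'|}\le e^{-p|\Att|/2},
\]
where each factor uses the value of $\alpha$ of its own attempt.

Since $h(x)\le2\sqrt{x}$, the number of sets $\Att'$ is at most
$2^{h(12Np^3)|\Att|}\le e^{p|\Att|/4}$. So the probability that the event of Lemma \ref{lem:success}
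holds and some state with $d(y)\ge1$ escapes all kept rings is at most
\[
\sum_{d\ge1}(2Nn^d)^3\exp\Big(-\frac{pgd}{8N}\Big).
\]
As $pg=p^{-3}$ exceeds every fixed power of $\log n$, this is smaller than every fixed power of $1/n$.
\end{proof}

We can now prove the main result.
\begin{theorem}
\label{thm:main}
Let $k\ge3$ be odd or $k\ge12$ be even, and let $1\le N\le k\log n-20k^2\sqrt{\log n}$. Given a
uniformly random set $\Xi$ of $N$ joint actions, the algorithm runs in time $n^{k+O(1)}$ and w.o.p.\
returns a strict $k$-sparse LIG $\Gm$ with
\[
\NE(\Gm)=\Xi .
\]
All weights and biases lie in $\{0,\pm1\}$ for odd $k$, and in $\{0,\pm1,\pm2\}$ for even $k$.
\end{theorem}
\begin{proof}
Assume the events of Lemmas \ref{lem:parents} and \ref{lem:all}. Every player receives an equation that
is satisfied by the columns, so every target is an equilibrium.

Conversely, let $x$ be an equilibrium. It solves \eqref{eq:ring} for every kept ring, so no kept ring
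vetoes its core state. By Lemma \ref{lem:all}, $x$ agrees on the core with some target $\xi^\mu$. The
equations of a kept ring have at most one solution given the core, so $x$ agrees with $\xi^\mu$ on its
auditors. Every other player has all its parents in the core. Hence $x=\xi^\mu$.
\end{proof}

The next theorem shows that the leading term cannot be improved, even by allowing ties or nonlinear
payoffs, and that some restriction on $k$ is necessary.
\begin{theorem}
\label{thm:converse}
Let $\Xi$ be a uniformly random set of $N\le2^{n-1}$ joint actions. Each of the following holds with
probability $1-o(1)$.
\begin{enumerate}[(a)]
\item If $N\ge k\log n+2^{k+1}+1$, no graphical game of in-degree at most $k$ realizes $\Xi$.
\item If $N\ge3$, no graphical game of in-degree at most one realizes $\Xi$.
\item If $k\in\{2,4\}$ and $N\ge\lambda_k\log n$, for a suitable constant $\lambda_k<k$, no strict
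$k$-sparse LIG realizes $\Xi$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) A PSNE set is determined by listing, for each player, $k$ parents and one of three possible sets of
best responses to each of their joint actions. So there are at most
$(n^k3^{2^k})^n\le2^{n(N_0-1)}$ PSNE sets, where $N_0=\lceil k\log n\rceil+2^{k+1}+1\le N$. The number
of possible $\Xi$ is at least $\binom{2^n}{N_0}\ge(2^n/N_0)^{N_0}$. The ratio is at most $2^{-n+o(n)}$.

(b) By (a) we may assume $N=O(\log n)$. Every relation on two binary variables is closed under the
entrywise majority of three elements, and hence so is the PSNE set. The majority of
$\xi^1,\xi^2,\xi^3$ lies outside $\Xi$ with probability $1-o(1)$.

(c) Call a tuple of $k$ columns \emph{flat} if the empirical law of its $N$ rows is within total
variation distance $0.01$ of uniform. For some $\delta>0$ and all large $N$, a uniform tuple fails to
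be flat with probability at most $2^{-\delta N}$. Choose $\lambda_k\in(k-1,k)$ with
$\lambda_k(1+\delta)>k$. We show that the targets cannot even all be equilibria, so we may assume
$N=\lceil\lambda_k\log n\rceil$.

If they are, strictness gives $c_1=F(c_{j_1},\dots,c_{j_k})$ for some threshold function $F$ and
distinct players $j_l\ne1$. Given the other columns, each such identity has probability $2^{-N}$. Both
$n^{k-1}2^{-N}$ and $n^k2^{-(1+\delta)N}$ tend to zero. So with probability $1-o(1)$, in every such
identity $F$ depends on all $k$ inputs and the tuple is flat. Also, the fraction of positive entries
in $c_1$ is $1/2+o(1)$. As $\Prob{F(Z)=1}$ is a multiple of $1/16$, the function $F$ must be balanced.

A threshold function cannot be $+1$ on one antipodal pair and $-1$ on another. So a balanced one is
odd and can be written with zero bias. Up to signs and order, take its weights to be generic with
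$w_1>\dots>w_k>0$. For $k=2$ it equals $z_1$, a contradiction. For $k=4$ it equals $z_1$ if
$w_1>w_2+w_3+w_4$, and the majority of $z_1,z_2,z_3$ if $w_1+w_4<w_2+w_3$. The only other case is
$\sign(2z_1+z_2+z_3+z_4)$, which agrees with $z_1$ on $7/8$ of all inputs. By flatness, $c_1$ then
agrees with some $\pm c_j$, $j\ne1$, in at least $0.86N$ entries. Since $N>3\log n$, this has
probability at most $2n\exp(-2\cdot0.36^2N)=o(1)$.
\end{proof}

Theorem \ref{thm:main} also determines the sample complexity of recovering a typical small PSNE set,
including its leading constant.
\begin{corollary}
\label{cor:recovery}
Let Assumptions \ref{ass:k} and \ref{ass:N} hold with $N\to\infty$, and fix $q,\varepsilon\in(0,1)$.
Let $\NE^*$ be uniform among the $N$-element PSNE sets of $k$-sparse LIGs. From
$\lceil(1+\varepsilon)N\ln N/q\rceil$ samples, a polynomial-time algorithm finds a $k$-sparse LIG with
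PSNE set $\NE^*$ with probability $1-o(1)$. From at most $(1-\varepsilon)N\ln N/q$ samples, every
method recovers $\NE^*$ with probability $o(1)$.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}, the law of $\NE^*$ is within $o(1)$ in total variation of that of $N$
independent uniform targets. With $m$ samples, making the noise uniform on the whole cube costs a
further $mN2^{-n}=o(1)$.

In the first case, the probability that some target appears fewer than twice is at most
$N(1+mq/N)e^{-(m-1)q/N}=o(1)$. The probability that a noise sample equals another sample is at most
$m^22^{-n}$. So we collect the repeated samples and apply Theorem \ref{thm:main}.

In the second case, the number of targets that are never sampled has mean
$N(1-q/N)^m\ge N^{\varepsilon-o(1)}$. Its indicators are pairwise negatively correlated, so it is
positive with probability $1-o(1)$. A target that is never sampled is uniform and independent of the
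data. An output set of size $N$ contains it with probability at most $N2^{-n}$.
\end{proof}

We close this section with two comments on these results.
\begin{remark}[Known equilibria imply nothing about the others]
The set $\Xi$ in Theorem \ref{thm:main} has at most $n^k$ subsets, and the failure probability is
smaller than every fixed power of $1/n$. So w.o.p.\ every nonempty subset of $\Xi$ is itself the PSNE
set of a strict $k$-sparse LIG.
\end{remark}
\begin{remark}[Comparison with logarithmic sample complexity]
Our games have equilibrium payoffs at least $1$, and each player's parameter vector has $k$ nonzero
entries and $\ell_1$ norm at most $2k$. For a small constant $q$ they therefore meet the hypotheses of
Theorem 1 in \cite{gh16}, with constants depending only on $k$. That theorem would give exact recovery
from $O(\log n)$ samples, whereas Corollary \ref{cor:recovery} with $N\sim k\log n$ requires
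$\Omega(\log n\log\log n)$. It therefore cannot hold as stated. The last step of its proof argues that
the true equilibria are equilibria of the estimated game, but does not exclude additional ones.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
In this paper, we showed that random sets of joint actions stop being PSNE sets of $k$-sparse linear
influence games at size $(1+o(1))k\log n$, for all odd $k\ge3$ and all even $k\ge12$. For these
degrees, voting with weights one and two is as expressive, to first order, as arbitrary payoffs.
The results are asymptotic, and our constants are too large for the construction to be run on games of
practical size. Three questions remain. First, for $k\in\{6,8,10\}$ we know only that the leading
constant lies between $k-1$ and $k$, and we have not determined it for $k\in\{2,4\}$. Second, we do not
know whether the loss of order $\sqrt{\log n}$ is necessary. It arises because closing a ring of length
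$r$ costs about $\log n$ bits, shared among $r$ players, while the chance of a veto decays
exponentially in $r$. Third, our games have no spurious equilibria, but their best-response dynamics
can cycle. It would be interesting to know whether the counting bound can be reached by games in which
best responses can lead from every joint action to an equilibrium.

\begin{thebibliography}{99}
\bibitem{kearns01} M. Kearns, M. Littman, and S. Singh, ``Graphical models for game theory,''
in \emph{UAI}, 2001.
\bibitem{irfan14} M. Irfan and L. Ortiz, ``On influence, stable behavior, and the most influential
individuals in networks: A game-theoretic approach,'' \emph{Artificial Intelligence}, vol.~215, 2014.
\bibitem{honorio15} J. Honorio and L. Ortiz, ``Learning the structure and parameters of
large-population graphical games from behavioral data,'' \emph{JMLR}, vol.~16, 2015.
\bibitem{gh16} A. Ghoshal and J. Honorio, ``From behavior to sparse graphical games: Efficient
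recovery of equilibria,'' arXiv:1607.02959, 2016.
\bibitem{gh17} A. Ghoshal and J. Honorio, ``Learning graphical games from behavioral data:
Sufficient and necessary conditions,'' arXiv:1703.01218, 2017.
\bibitem{honorio16} J. Honorio, ``On the sample complexity of learning graphical games,''
arXiv:1601.07243, 2016.
\bibitem{barman13} S. Barman, U. Bhaskar, F. Echenique, and A. Wierman, ``The empirical
implications of rank in bimatrix games,'' in \emph{EC}, 2013.
\bibitem{cover65} T. Cover, ``Geometrical and statistical properties of systems of linear
inequalities with applications in pattern recognition,'' \emph{IEEE Trans. Electronic Computers},
vol.~14, 1965.
\bibitem{gardner88} E. Gardner, ``The space of interactions in neural network models,''
\emph{J. Phys. A}, vol.~21, 1988.
\bibitem{xu25} Y. Xu, M. Ohzeki, and Y. Kabashima, ``Storage capacity of perceptron with variable
selection,'' arXiv:2512.01861, 2025.
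\bibitem{bruck90} J. Bruck and V. Roychowdhury, ``On the number of spurious memories in the Hopfield
model,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, 1990.
\bibitem{parisi86} G. Parisi, ``Asymmetric neural networks and the process of learning,''
\emph{J. Phys. A}, vol.~19, 1986.
\bibitem{marcus26} S. Marcus, A. M. Turner, G. Bunin, and B. Derrida, ``Fixed points of Boolean
networks with sparse connections,'' arXiv:2603.01008, 2026.
\bibitem{aracena08} J. Aracena, ``Maximum number of fixed points in regulatory Boolean networks,''
\emph{Bull. Math. Biol.}, vol.~70, 2008.
\bibitem{ddm11} C. Daskalakis, A. Dimakis, and E. Mossel, ``Connectivity and equilibrium in random
games,'' \emph{Ann. Appl. Probab.}, vol.~21, 2011.
\bibitem{han93} T. S. Han and S. Verd\'u, ``Approximation theory of output statistics,''
\emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{aco08} D. Achlioptas and A. Coja-Oghlan, ``Algorithmic barriers from phase transitions,''
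in \emph{FOCS}, 2008.
\end{thebibliography}

\end{document}
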